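\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Vc}{\mathcal V}
\newcommand{\ws}{w_\star}
\newcommand{\eps}{\varepsilon}

\title{A sharp threshold for dividend barriers\\ under self-exciting exponential claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether Gerber's theorem, by which exponential claims make a dividend barrier optimal, survives when claims arrive according to a subcritical Hawkes process with exponential kernel. The barrier may depend on the current intensity. Let $\eta$ be the jump of the intensity at a claim and $\rho$ the discount rate. When capital injections are excluded or sufficiently expensive, and the branching ratio is below $2-\sqrt2$, the answer changes at $\rho=(1+\sqrt2)\eta$. Above this value, a barrier strategy is exactly optimal for portfolios of every size, provided that the relative safety margin is at most a constant times the inverse square root of the size. Below it, no barrier strategy is optimal for any sufficiently large profitable portfolio. For large portfolios, the restriction on the margin is also necessary, up to the constant. For an arbitrary injection cost, the negative results are unchanged and the positive one holds under a stronger smallness condition on $\eta$. The proofs rest on a criterion that compares the liquidation intensity with the break-even intensity.
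\end{abstract}

\section{Introduction}

In the dividend problem of de~Finetti~\cite{dF}, an insurer chooses how much surplus to hold against future claims and how much to return to its shareholders. The simplest rule is a barrier: everything above a given level is paid out, and nothing below it. Gerber~\cite{Ge} proved that this rule is optimal in the Cram\'er--Lundberg model with exponential claims, whatever the parameters. His theorem fails for some other claim laws, as shown by Azcue and Muler~\cite{AM}. It was extended to completely monotone densities by Loeffen~\cite{Lo}, and to optional capital injections by Avram, Goreac, Li and Wu~\cite{AGLW}.

Less is known when the arrival rate varies. Miao~\cite{Mi} recently proved that Gerber's theorem holds for a wide class of renewal processes, for every positive loading and discount rate, if the barrier depends on the time since the last claim. For a Brownian surplus with regime switching, Jiang and Pistorius~\cite{JP} obtain a modulated barrier when all drifts are positive, and show that a negative drift can add a liquidation level. Reppen, Rochet and Soner~\cite{RRS} find the latter structure numerically when the drift is a diffusion. For shot-noise Cox arrivals with exponential claims, Albrecher, Azcue and Muler~\cite{AAM} compute an example in which an intensity-dependent barrier appears optimal.

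For Hawkes arrivals, Chen and Bian~\cite{CB} report a concave value function and an optimal barrier curve. Aubert, Chevalier and Ly~Vath~\cite{ACL}, whose model we use, allow capital injections and characterise the value function as a viscosity solution. Their computations with exponential claims show an intensity above which all surplus is distributed. Below this intensity they find a barrier for some parameters, and for others a layered policy that pays, retains and pays again as the surplus grows. Their learning algorithm assumes a barrier. This raises the question of what separates the two cases.

We first show that the question reduces to locating one number. Measure money in mean claims, so that the premium rate $c$ is both the size of the portfolio and the intensity at which the business breaks even. Let $y^\star$ be the intensity above which the whole surplus is paid out. Under the net profit condition, a barrier is optimal if $y^\star\le c-C$ and no barrier is optimal if $y^\star\ge c+C$. The constant $C$ depends neither on $c$ nor on the baseline intensity (Theorems~\ref{T:suff} and~\ref{T:nec}).

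We then locate $y^\star$. Let $\eta$ be the excitation jump, $\rho$ the discount rate, $\lambda_\infty$ the stationary mean intensity, and $\theta=(c-\lambda_\infty)/\sqrt c$. Suppose that injections are excluded or sufficiently expensive, and that the branching ratio is below $2-\sqrt2$. If
\[
\rho>(1+\sqrt2)\,\eta ,
\]
then a barrier is optimal for every $c$, as long as $\theta$ does not exceed a positive constant. For any other injection cost the same holds when $\eta$ is small enough compared with $\rho$ and with the decay rate (Theorem~\ref{T:pos}). If instead $\rho<(1+\sqrt2)\eta$, then barriers fail for all large profitable portfolios, whatever the injection cost. At every discount rate, they also fail for large profitable portfolios when $\theta$ is large or when injections are cheap (Theorem~\ref{T:neg}). Hence Gerber's theorem admits no unconditional extension to this model, in contrast with the renewal case.

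The constant has the following origin. At break-even, a spell without claims both raises the surplus and lowers the intensity. An insurer that keeps some capital therefore survives mostly on the paths where the business improves, and it pays for this through discounting. For a large portfolio the balance is that of a Brownian motion reflected in a wedge, and it tips at $\rho=(1+\sqrt2)\eta$.

Two of our tools are also used by Miao~\cite[Lemmas 4.2 and 4.3]{Mi}: the decomposition of the surplus into layers, and the fact that a bound on the slope at zero lets concavity pass through an exponential claim. In a renewal model every claim resets the arrival process, so the bound is needed at one claim age only. Here it is needed on a continuum of intensities, and it is not always true. The view of the marginal value of capital as a stopping problem is classical, see Karatzas and Shreve~\cite{KS} and, for dividends with ruin, De~Angelis and Ekstr\"om~\cite{DE}.

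Section~\ref{S:model} describes the model and Section~\ref{S:tools} analyses the problem between two claims. Section~\ref{S:crit} proves the break-even criterion. Sections~\ref{S:pos} and~\ref{S:neg} establish the optimality and the failure of barrier strategies, respectively.

\section{Modelling the portfolio and barrier strategies}\label{S:model}

\subsection{Surplus and claim intensity}

The uncontrolled surplus and the intensity of the claim counting process $N$ are
\[
R_t=x+ct-\sum_{i=1}^{N_t}Y_i,\qquad d\lambda_t=a(b-\lambda_t)\,dt+\eta\,dN_t,\qquad \lambda_0=y\ge b,
\]
where $b,c>0$ and $0<\eta<a$. The claims $Y_i$ are independent of each other and of $N$, and exponential with mean one. For claims with mean $1/\beta$, replace $c$ by $\beta c$ throughout. The branching ratio is $\eta/a$, and we write
\[
k=a-\eta,\qquad \lambda_\infty=\frac{ab}{k},\qquad \theta=\frac{c-\lambda_\infty}{\sqrt c}.
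\]
The net profit condition is $\theta>0$. The generator of $\lambda$ is $\Gc f(y)=a(b-y)f'(y)+y[f(y+\eta)-f(y)]$. Before the first claim, the intensity and the discounted probability of no claim are
\[
\ell_t=b+(y-b)e^{-at},\qquad D_t=\exp\Big(-\int_0^t(\rho+\ell_{s})\,ds\Big).
\]

\subsection{Controls and objective function}

The controlled surplus is $X=R-Z+K$, where the adapted non-decreasing processes $Z$ and $K$ are the cumulative dividends and injections. Dividends may not make $X$ negative. When a claim creates a deficit, the shareholders either cover it exactly or accept ruin; as explained in~\cite{ACL}, other injections bring no gain. For $x\ge0$ and $y\ge b$, the value function is
\[
v(x,y)=\sup_{(Z,K)}\E\int_{0-}^{\tau_{\rm ruin}}e^{-\rho t}\,(dZ_t-\delta\,dK_t),\qquad \rho>0,\quad \delta\in(1,\infty].
\]
The case $\delta=\infty$ is de~Finetti's problem, without injections. We have $x\le v\le x+c/\rho$.

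A deficit is exponentially distributed. If the firm is worth $w$ at zero surplus, its expected worth in deficit is therefore $\chi(w)=\E(w-\delta Y_1)^+=w-\Psi(w)$, where
\[
\Psi(w)=\delta(1-e^{-w/\delta})\qquad(\Psi(w)=w\text{ if }\delta=\infty).
\]
The function $\Psi$ is concave, $\Psi'=1-\Psi/\delta$, and both $\Psi$ and $\chi$ are non-decreasing and $1$-Lipschitz. We set
\begin{equation}\label{e:yhat}
\varpi=1-1/\delta,\qquad \ws=\Psi^{-1}(1)\ge1,\qquad \hat y=c-\rho\ws-\eta/\varpi .
\end{equation}
Without injections, $\hat y=c-\rho-\eta$.

\begin{Definition}[Barrier strategy]
Let $B:[b,\infty)\to[0,\infty]$ be Borel. Under the barrier strategy $B$, the surplus started from $(x,y)$ follows, until the next claim, the right-continuous version of
\[
\xi^B_t=ct+\min\Big\{x,\ \inf_{s\le t}\big(B(\ell_s)-cs\big)\Big\},
\]
and the rule restarts after each claim. It is optimal if, together with some injection rule, it attains $v$ from every initial state.
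\end{Definition}

\begin{Definition}[Liquidation intensity]
We denote by $y^\star$ the supremum of those $y\ge b$ for which $x\mapsto v(x,y)-x$ is not constant, with $\sup\emptyset=-\infty$.
\end{Definition}

\section{Theoretical analysis between claims}\label{S:tools}

\subsection{Dynamic programming at the first claim}

Let $\Vc$ be the set of Borel functions $V=x+U$ on $\R_+\times[b,\infty)$ such that $U$ is non-negative, bounded, non-decreasing in $x$, and Lipschitz in $x$ uniformly in $y$. For $V\in\Vc$, write $w=V(0,\cdot)$ and $p=V_x$. The mean value after a claim, and its slope, are
\begin{align}
MV(x,y)&=e^{-x}\chi(w(y))+\int_0^xV(u,y)e^{u-x}du,\notag\\
q(x,y)&=\partial_xMV=V-MV=e^{-x}\Psi(w(y))+\int_0^xp(u,y)e^{u-x}du. \label{e:q}
\end{align}
Put $H(x,y)=c-(\rho+y)x+y\,MV(x,y+\eta)$, so that
\[
H(0,y)=c+y\chi(w(y+\eta)),\qquad H_x(x,y)=y\,q(x,y+\eta)-\rho-y.
\]

Until the first claim, the controlled surplus is a deterministic path in the set $\Xi(x)$ of functions $\xi\ge0$ with $\xi_0\le x$ and $\xi_t-ct$ non-increasing. After integrating the dividends by parts, the dynamic programming principle at the first claim (see~\cite{ACL}, and~\cite{Da} for the general theory) reads $v=Tv$, where
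\[
TV(x,y)=x+\sup_{\xi\in\Xi(x)}I(\xi),\qquad I(\xi)=\int_0^\infty D_tH(\xi_t,\ell_t)\,dt.
\]
By Helly's theorem the supremum is attained. We call a maximiser an \emph{optimal path}; its tails are again optimal. We also use the operator $\hat T$, defined in the same way with the constraint that $\xi_t=0$ whenever $\ell_t>\hat y$.

Both operators are monotone. They preserve $\Vc$, and $v\in\Vc$, by Lemma~\ref{L:layer}~i) below. If $T_n$ is the time of the $n$th claim, then
\[
|T^nV_1-T^nV_2|\le\|V_1-V_2\|_\infty\,\E e^{-\rho T_n}\longrightarrow0,
\]
and likewise for $\hat T$. In particular, $T^nV\to v$ pointwise for all $V\in\Vc$.

A barrier strategy is optimal if and only if $\xi^B$ is an optimal path for $V=v$ from every state. Necessity is clear. For sufficiency, cover a deficit when it is at most $v(0,\lambda_t)/\delta$ and iterate $v=Tv$; the remainder after $n$ claims is at most $\E[e^{-\rho T_n}(x+cT_n+c/\rho)]\to0$.

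\subsection{The marginal value of capital}

The gain from holding one more unit of surplus for as long as is useful is
\[
\Pi(x,y)=\sup_{\tau\in[0,\infty]}\int_0^\tau D_tH_x(x+ct,\ell_t)\,dt
=\sup_{\tau\in[0,\infty]}\Big\{D_\tau+\int_0^\tau D_t\ell_t\,q(x+ct,\ell_t+\eta)\,dt\Big\}-1 .
\]
Since $q_x=p-q$ is bounded, $\Pi$ is Lipschitz in $x$. It is also Lipschitz along the curves $(x+ct,\ell_t)$, uniformly for bounded $y$. The next lemma adapts~\cite[Lemma 4.3]{Mi}.

\begin{Lemma}[Layer representation]\label{L:layer}
Let $V\in\Vc$, $\tilde p=\partial_xTV$ and $\tilde w=TV(0,\cdot)$.
\begin{itemize}
\item[i)] The function $TV$ is Lipschitz in $x$, and $1\le\tilde p\le1+\Pi$.
\item[ii)] If $\bar p$ is continuous and $\tilde p(\cdot,\ell_s)\le\bar p(\cdot,\ell_s)$ for $s\le t$, then
\begin{equation}\label{e:w}
\tilde w(y)\le\int_0^tD_s\big[c\,\bar p(0,\ell_s)+\ell_s\chi(w(\ell_s+\eta))\big]ds+D_t\tilde w(\ell_t).
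\end{equation}
\item[iii)] Suppose that $H(\cdot,y')$ is concave for all $y'\le y$. At these intensities $\tilde p=1+\Pi$, which is non-increasing in $x$, and \eqref{e:w} is an equality for $\bar p=\tilde p$. Moreover, $\xi^B$ is an optimal path for $B(y')=\inf\{x\ge0:\Pi(x,y')=0\}$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $\xi\in\Xi(x)$ and $u<x$, let $t_u=u^-/c$ and $\tau_u=\inf\{t:\xi_t-ct\le u\}$. These are the times at which the layer $u$ is received and paid out. By Fubini's theorem,
\begin{equation}\label{e:layer}
I(\xi)=I(0)+\int_{-\infty}^x\int_{t_u}^{\tau_u}D_tH_x(u+ct,\ell_t)\,dt\,du.
\end{equation}

i) Let $x<x'$. Then $\Xi(x)\subset\Xi(x')$. Conversely, replacing $\xi\in\Xi(x')$ by $\min(\xi_t,x+ct)\in\Xi(x)$ deletes the layers in $(x,x')$, which costs at most $\int_x^{x'}\Pi(u,y)\,du$.

ii) A path from $0$ satisfies $\xi_\eps\le c\eps$. Hence
\[
\tilde w(y)\le\int_0^\eps D_sH(0,\ell_s)\,ds+D_\eps\tilde w(\ell_\eps)+c\eps(\bar p(0,y)-1)+o(\eps),
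\]
uniformly over starting intensities in $[\ell_t,y]$. Sum over a partition of $[0,t]$ and let the mesh vanish.

iii) The inner integral in \eqref{e:layer} is at most $\Pi(u,y)$ if $u\ge0$, and at most $D_t\Pi(0,\ell_t)$ if $u=-ct$. This maximum is attained at the first $t\ge t_u$ with $\Pi(u+ct,\ell_t)=0$. As $\Pi$ is continuous and non-increasing in $x$, that is the first time at which $u+ct\ge B(\ell_t)$. For all but countably many $u$, it coincides with the time $\tau_u$ of the path $\xi^B$. So $\xi^B$ maximises almost every layer, and integrating the maxima gives the formulas.
\end{proof}

The next lemma needs no concavity. It applies to $V=v$, and $P=U_x$ denotes the right derivative. We set $r(y)=\rho\int_0^\infty D_t\,dt$. Since $\int_0^t\ell_s\,ds\ge\frac y2\min(t,1/a)$, we have
\begin{equation}\label{e:r}
r(y)\le2(\rho+a)/y .
\end{equation}

\begin{Lemma}[Perturbation of an optimal path]\label{L:pert}
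Let $\xi$ be an optimal path from $(x,y)$, let $\tau=\inf\{t:\xi_t<x+ct\}$, and let $\Gamma(u)=\int_0^\tau D_tH_x(u+ct,\ell_t)\,dt$.
\begin{itemize}
\item[i)] For $h>0$ and $t\in[0,\infty]$,
\begin{equation}\label{e:star}
U(x+h,y)-U(x,y)\ge\int_0^tD_s\int_0^hH_x(\xi_s+u,\ell_s)\,du\,ds .
\end{equation}
For $t=\tau$, the right-hand side is $\int_x^{x+h}\Gamma$.
\item[ii)] We have $\Gamma(x)\ge0$. If $x>0$ and $U(\cdot,y)$ is differentiable at $x$, then $\Gamma(x)\ge P(x,y)$.
\item[iii)] The function $x\mapsto e^x(P(x,y)+r(y))$ is non-decreasing.
\end{itemize}
\end{Lemma}

\begin{proof}
i) Use the path equal to $\xi+h$ before $t$ and to $\xi$ afterwards.

ii) The path $\min(\xi_t,(x-h+ct)^+)$ belongs to $\Xi((x-h)^+)$ and is obtained by deleting the layers in $(x-h,x)$. Since $\tau_u\downarrow\tau$ and $t_u\to0$ as $u\uparrow x$, formula \eqref{e:layer} gives
$0\le U(x,y)-U((x-h)^+,y)\le h\Gamma(x)+o(h)$.

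iii) From $q_x+q=p$ we obtain, for almost every $u$,
\begin{equation}\label{e:Gamma}
\Gamma'(u)+\Gamma(u)=\int_0^\tau D_t\big[\ell_tP(u+ct,\ell_t+\eta)-\rho\big]dt\ge-r(y).
\end{equation}
Thus $e^u(\Gamma(u)+r)$ is non-decreasing. View $F=U(x,y)+r(y)x$ as a function of $\zeta=-e^{-x}$. By i) and ii), $F(\zeta')-F(\zeta)\ge F'(\zeta)(\zeta'-\zeta)$ for almost every $\zeta$ and all $\zeta'>\zeta$. This says that the slope of the chord over $[\zeta,\zeta']$ has a non-negative derivative in $\zeta$. Hence $F$ is convex, which is the claim.
\end{proof}

\subsection{Comparison and first bounds}

The operator in the Hamilton--Jacobi--Bellman equation is
\[
\Lc V=cV_x+\Gc V-\rho V-y\,q(x,y+\eta)=cU_x+a(b-y)U_y-(\rho+y)U+H,
\]
where $\Gc$ acts on $y$. Our test functions are continuous and piecewise smooth, and the curves along which we differentiate them meet their kinks at isolated times, or have constant intensity.

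\begin{Lemma}[Comparison]\label{L:comp}
Let $V\in\Vc$.
\begin{itemize}
\item[i)] If $V$ is the sum of a $C^1$ function of $x$ and a Lipschitz, piecewise $C^1$ function of $y$, and $\Lc V\le0$, then $v\le V$.
\item[ii)] Let $\bar p\ge1$ and $\bar q$ be test functions with $\bar q_x=\bar p-\bar q$ and
\begin{equation}\label{e:P}
c\bar p_x+a(b-y)\bar p_y-(\rho+y)\bar p+y\,\bar q(x,y+\eta)\le0 .
\end{equation}
If $p\le\bar p$ and $\Psi(w)\le\bar q(0,\cdot)$, then $\partial_xTV\le\bar p$.
\item[iii)] If $V$ is non-increasing in $y$ and $V\le TV$, then $TV$ is non-increasing in $y$. The same holds for $\hat T$.
\end{itemize}
\end{Lemma}

\begin{proof}
i) As $U_x\ge0$ and $d\xi\le c\,dt$, we have $d[D_tU(\xi_t,\ell_t)]\le-D_tH(\xi_t,\ell_t)\,dt$. So $TV\le V$, and $v=\lim T^nV\le V$.

ii) By \eqref{e:q}, $q\le\bar q$. Integrating \eqref{e:P} along $(x+ct,\ell_t)$ gives $1+\Pi\le\bar p$, and Lemma~\ref{L:layer}~i) applies.

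iii) Let $y<y'$, with flows $\ell\le\ell'$, and let $\xi$ be optimal from $(x,y')$. It is admissible from $(x,y)$, also under the constraint defining $\hat T$. Set $f_t=TV(\xi_t,\ell'_t)$ and $u_t=f_t-\xi_t$. Then $f_t\ge V(\xi_t,\ell_t')\ge MV(\xi_t,\ell'_t+\eta)$, and so
\[
-\dot u_t=c-\rho f_t-\ell'_t\big[f_t-MV(\xi_t,\ell'_t+\eta)\big]\le c-\rho f_t-\ell_t\big[f_t-MV(\xi_t,\ell_t+\eta)\big].
\]
The right-hand side is $H(\xi_t,\ell_t)-(\rho+\ell_t)u_t$. Multiplying by $D_t$ and integrating gives $TV(x,y')\le TV(x,y)$.
\end{proof}

From now on, $U,w,p,P,q,H$ refer to $v$ unless another function is named, and an index $n$ refers to an iterate $V_n$.

\begin{Proposition}[Dependence on the intensity]\label{P:basic}\leavevmode
\begin{itemize}
\item[i)] The function $v$ is non-increasing in $y$ and locally Lipschitz in $y>b$.
\item[ii)] If $\hat y+\eta>0$, set $\underline w(y)=\big(\ws-\frac1\varpi(1-\frac{\hat y+\eta}{y})^+\big)^+$. Then $V_0=x+\underline w$ satisfies $V_0\le\hat TV_0$. In particular, $w\ge\underline w$.
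\item[iii)] We have $y^\star<\infty$.
\end{itemize}
\end{Proposition}

\begin{proof}
i) Apply Lemma~\ref{L:comp}~iii) to the iterates of $V=x$. Keeping the surplus constant for a time $t$ gives $U(x,y)\ge D_tU(x,\ell_t)-O(t)$, which with monotonicity is the Lipschitz bound.

ii) Write $\underline w=(\ws-u)^+$, so that $0\le u'\le1/(\varpi y)$. By convexity, $\chi(w)\ge\ws-1+(w-\ws)/\delta$. Where $\underline w>0$, it follows that
\[
(\rho+y)\underline w(y)-y\chi(\underline w(y+\eta))\le\rho\ws+y(1-\varpi u(y))+\frac y\delta\big(u(y+\eta)-u(y)\big)\le\rho\ws+\hat y+\eta+\frac{\eta}{\delta\varpi}=c.
\]
Where $\underline w=0$, the same bound is trivial. The path $\xi=0$ therefore earns at least $\int_0^\infty D_t(\rho+\ell_t)\underline w(\ell_t)\,dt\ge\underline w(y)$.

iii) Let $y_1=2c(1+a/\rho)$, $\omega(y)=(y_1-y)^+/(2a)$ and $V=x+\ws+\omega$. For this function $q\ge1$, so $\Lc V\le c-y/2-\rho\omega\le0$. Hence $\Psi(w)\le1$ on $[y_1,\infty)$, while $\Psi(w)\le c/\rho$ everywhere. Put $y_2=y_1e^{ac/\rho^2}$ and $\bar p=\bar q=1+\frac\rho a\log^+(y_2/y)$. Then $\Psi(w)\le\bar q$ and \eqref{e:P} holds. By Lemma~\ref{L:comp}~ii), all iterates of $V=x$ have slope at most $\bar p$. So $y^\star\le y_2$.
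\end{proof}

\section{The break-even criterion}\label{S:crit}

\subsection{Liquidation below break-even}

By \eqref{e:q}, concavity passes from $V$ to $MV$ if $p(0,y)\le\Psi(w(y))$. We show that this inequality obeys a maximum principle at intensities below $c$.

\begin{Theorem}[Sufficient condition]\label{T:suff}
If $y^\star\le\hat y$, then $v(\cdot,y)$ is concave and continuously differentiable on $\R_+$ for every $y$. The barrier $B(y)=\inf\{x\ge0:v_x(x,y)=1\}$ is optimal, and it vanishes for $y>\hat y$.
\end{Theorem}

\begin{proof}
Let $y>\hat y$. Lemma~\ref{L:layer}~ii) with $\bar p=1$ shows that it is optimal to keep $\xi_t=0$ as long as $\ell_t>\hat y$. This proves the theorem if $\hat y<b$. Otherwise it gives $v=\hat Tv$. We then set $V_n=\hat T^nV_0$, with $V_0$ as in Proposition~\ref{P:basic}. These functions increase to $v$ and are non-increasing in $y$. They satisfy $\Psi(w_n)\ge1$ on $[b,\hat y+\eta]$, and $p_n=1$ for $y>\hat y$. We prove by induction that
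\begin{equation}\label{e:ind}
V_n(\cdot,y)\text{ is concave and }p_n(0,y)\le\Psi(w_n(y)),\qquad b\le y\le\hat y+\eta.
\end{equation}
This is clear for $n=0$, and for all $n$ when $y>\hat y$.

Assume \eqref{e:ind} and let $y\le\hat y$. By \eqref{e:q}, $q_n(\cdot,y+\eta)$ is non-increasing, so $H_n(\cdot,y)$ is concave. At such intensities $\hat T=T$, and Lemma~\ref{L:layer}~iii) shows that $V_{n+1}(\cdot,y)$ is concave. Along the flow from $y$, put
\[
p_t=p_{n+1}(0,\ell_t),\qquad w_t=w_{n+1}(\ell_t),\qquad w_t^+=w_n(\ell_t+\eta)\le w_t .
\]
The first two functions are Lipschitz in $t$, and the equality case of \eqref{e:w} gives
\[
\dot w=(\rho+\ell)w-\ell\chi(w^+)-cp\quad\text{a.e.}
\]
If $p_t>1$, the optimal time in the definition of $\Pi_n(0,\ell_t)$ is positive. Since $p_{n+1}$ and $q_n$ are non-increasing in $x$, we obtain for small $\eps$
\[
D_tp_t\le\int_t^{t+\eps}D_s\ell_s\Psi(w_s^+)\,ds+D_{t+\eps}\,p_{t+\eps}.
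\]
Hence $\dot p\ge(\rho+\ell)p-\ell\Psi(w^+)$ a.e.\ on $\{p>1\}$.

Let $f=p-\Psi(w)$. On $\{f>0\}$ we have $p>1$. Using $w=\Psi(w)+\chi(w)$, we find that, a.e.\ on this set,
\begin{align*}
\dot f\ge{}&\big(\rho+\ell+c\Psi'(w)\big)f+\rho\big[\Psi(w)-w\Psi'(w)\big]+(c-\ell)\Psi'(w)\Psi(w)\\
&+\ell\big[\Psi(w)-\Psi(w^+)-\Psi'(w)\big(\chi(w)-\chi(w^+)\big)\big].
\end{align*}
Both square brackets are non-negative, because $\Psi$ is concave, $\Psi(0)=0$ and $\chi$ is $1$-Lipschitz. The third term is non-negative because $\ell\le c$. So $\dot f\ge\rho f$ on $\{f>0\}$. As $f$ is bounded, it is never positive, and \eqref{e:ind} holds for $n+1$.

In the limit, $H(\cdot,y)$ is concave for $y\le\hat y$. Lemma~\ref{L:layer}~iii), applied to $v$, completes the proof.
\end{proof}

\subsection{Liquidation above break-even}

For the converse we assume
\begin{equation}\label{e:b}
b\le\Big(1-\frac{\eta}{2a}\Big)c .
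\end{equation}
This follows from the net profit condition, which reads $b<(1-\eta/a)c$. For any fixed $\theta_0\in\R$, it also holds when $\theta\ge\theta_0$ and $c$ is large.

\begin{Theorem}[Necessary condition]\label{T:nec}
There is $\Lambda=\Lambda(a,\eta,\rho,\delta)$ with the following property. If \eqref{e:b} holds and $y^\star\ge c+\Lambda$, then no barrier strategy is optimal. Moreover, for some $y$,
\begin{equation}\label{e:band}
v(x,y)=x+v(0,y)\ \text{ for }0\le x\le1,\qquad v(x,y)>x+v(0,y)\ \text{ for all large }x.
\end{equation}
\end{Theorem}

\begin{proof}
Put $\eps=1-c/y^\star$. The constants implicit in $\gtrsim$ and $O(\cdot)$ depend only on $(a,\eta,\rho,\delta)$, and $\Lambda$ is chosen last. Since $1/y^\star\le\eps/\Lambda$, terms of order $1/y^\star$ are negligible against $\eps$.

For $\Lambda$ large, \eqref{e:b} gives $\eta y^\star/4\le a(y-b)\le ay^\star$ on $[y^\star-4\eta,y^\star]$. For a flow started in $[y^\star-\eta,y^\star]$, let $t(u)$ be the time it takes to descend by $u\le3\eta$. Then $t(3\eta)\le12/y^\star$. On $[0,t(3\eta)]$ we thus have $ct\le12$, and the measure $D_t\ell_t\,dt$ is bounded above and below by constant multiples of $du$.

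The function $f(y)=\Psi(w(y+\eta))-1$ is non-increasing, and
\begin{equation}\label{e:Hx}
H_x(x,y)=ye^{-x}f(y)+y\int_0^xP(u,y+\eta)e^{u-x}du-\rho .
\end{equation}
By continuity, $P(\cdot,y)=0$ for all $y\ge y^\star$.

\medskip\noindent\emph{Step 1: there is a constant $d\in(0,\eta)$ such that $f\le-d\eps$ on $[y^\star-d,y^\star]$.}
First, $f(y^\star)\ge-2\eps/\varpi$ once $\Lambda\ge c-\hat y=\rho\ws+\eta/\varpi$. This follows from Proposition~\ref{P:basic}~ii) if $\hat y+\eta>0$. Otherwise $c\le\Lambda$, so $\eps\ge1/2$ and the bound is trivial.

Next, \eqref{e:w} with $\bar p=1$ gives, for almost every $y>y^\star$,
\[
a(y-b)w'(y)\le c-(\rho+y)w(y)+y\chi(w(y+\eta))\le y\big(1-\eps-\Psi(w(y))\big).
\]
Where $|\Psi(w)-1|\le\varpi\eps/2$, we get $w'\le-\eps/(2a)$ and $\Psi'(w)\ge\varpi/2$. Hence $f'\le-\varpi\eps/(4a)$ a.e.\ on $\{y\ge y^\star-\eta:|f(y)|\le\varpi\eps/2\}$.

Suppose that $f(y^\star-d)>-d\eps$. For $d$ small, the last bound forces $f(y^\star-\eta)\ge\varpi\eta\eps/(8a)$. Apply \eqref{e:star} at $(0,y^\star)$ with $h=1$ and $t=t(2\eta)$, and split the integral at $t(d)$ and $t(\eta)$. By \eqref{e:Hx},
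\[
0\ge C_1\eps-C_2d\eps-O(1/y^\star),
\]
with $C_1,C_2>0$ independent of $d$. This is impossible for $d$ small and $\Lambda$ large. We fix such a $d$.

\medskip\noindent\emph{Step 2: a path that retains capital must find a large marginal value.}
Choose $y\in(y^\star-d/2,y^\star)$ such that $U(\cdot,y)$ is not constant and
\begin{equation}\label{e:flat}
U(2,y)-U(0,y)\le1/y^\star .
\end{equation}
Let $\xi$ be an optimal path from $(x,y)$, with $x\in[0,1]$, and let $\tau,\Gamma$ be as in Lemma~\ref{L:pert}. We claim that $\tau=0$, and we suppose the contrary.

For $t\le t(d/2)$ we have $\ell_t+\eta\ge y^\star$, so Step~1 and \eqref{e:Hx} give $-H_x(x+ct,\ell_t)\gtrsim\eps\ell_t$. Since $\Gamma(x)\ge0$, it follows that $\tau>t(d/2)$ and that
\[
\int_t^\tau D_sH_x(x+cs,\ell_s)\,ds\gtrsim\eps,\qquad t(d/4)\le t\le t(d/2).
\]
Lemma~\ref{L:pert}~i), applied to the tail of $\xi$, yields $P(x+ct,\ell_t)\gtrsim\eps$ for these $t$. By Lemma~\ref{L:pert}~iii) and \eqref{e:r},
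\begin{equation}\label{e:big}
P(x',\ell_t)\gtrsim\eps\qquad\text{for } t(d/4)\le t\le t(d/2),\quad x+ct\le x'\le13 .
\end{equation}

\medskip\noindent\emph{Step 3: contradiction.}
Let
\[
J=\int_0^{\tau\wedge t(2\eta)}D_t\ell_tP(x+ct,\ell_t+\eta)\,dt.
\]
By \eqref{e:Gamma} and Lemma~\ref{L:pert}~iii), $\Gamma'+\Gamma\ge e^{-1}J-O(1/y^\star)$ on $[x,x+1]$. Using $\Gamma(x)\ge0$, \eqref{e:star} and \eqref{e:flat}, we obtain
\begin{equation}\label{e:J}
1/y^\star\ge\int_x^{x+1}\Gamma\ge e^{-2}J-O(1/y^\star),\qquad\text{so that }J=O(1/y^\star).
\end{equation}

Suppose that $\tau\ge t(2\eta)$. For $u\in[d/4,d/2]$ we have $\ell_{t(\eta+u)}+\eta=\ell_{t(u)}$. Then \eqref{e:big} gives $J\gtrsim\eps$, contrary to \eqref{e:J}.

Suppose that $\tau<t(2\eta)$. By Lemma~\ref{L:pert}~iii), the integral in \eqref{e:Hx} is at most $x(P(x,y+\eta)+r(y+\eta))$. Together with \eqref{e:J}, this gives
\[
0\le\Gamma(x)\le\int_0^\tau D_t\ell_te^{-x-ct}f(\ell_t)\,dt+O(1/y^\star).
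\]
The interval $[0,t(d/2)]$ contributes at most a negative constant times $\eps$. Since $f(\ell_t)$ is non-decreasing in $t$ and $\int_0^\infty D_t\ell_t\,dt\le1$, we must have $f(\ell_t)\gtrsim\eps$ for all $t\ge\tau$. Now apply \eqref{e:star} with $h=1$ and $t=t(3\eta)$. The part before $\tau$ is at least $-O(1/y^\star)$ by \eqref{e:J}, and the part after $\tau$ is $\gtrsim\eps$. This contradicts \eqref{e:flat}. Hence $\tau=0$.

\medskip\noindent\emph{Step 4: conclusion.}
For $x\in[0,1]$ we now have $\Gamma=0$. Lemma~\ref{L:pert}~ii) gives $P(\cdot,y)=0$ a.e.\ on $[0,1]$, which proves \eqref{e:band}. If a barrier $B$ were optimal, its path from $(0,y)$ would have $\tau=0$. This means that $\inf_{s\le t}(B(\ell_s)-cs)<0$ for every $t>0$. The path $\xi^B$ from $(x,y)$ would then not depend on $x$, and $U(\cdot,y)$ would be constant, contrary to the choice of $y$.
\end{proof}

We take $\Lambda\ge4\rho/\varpi$ and set $\bar y=c+\Lambda+\eta$. The hypothesis of Theorem~\ref{T:nec} can then be checked by exhibiting one good strategy.

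\begin{Corollary}[Test by a single strategy]\label{C:test}
If \eqref{e:b} holds and $U(x,\bar y)>\ws+1$ for some $x$, then $y^\star\ge c+\Lambda$.
\end{Corollary}

\begin{proof}
Suppose that $y^\star<y:=c+\Lambda$. Apply \eqref{e:star} at $(0,y)$ with $h=1$ and let $t\downarrow0$. By \eqref{e:Hx}, $(1-e^{-1})yf(y)\le\rho$. Thus $\Psi(w(\bar y))\le1+\varpi/2$. Since $\Psi'\ge\varpi/2$ in this range, $U(x,\bar y)=w(\bar y)\le\ws+1$ for every $x$.
\end{proof}

\section{Optimality of barrier strategies}\label{S:pos}

In this section, we prove that $y^\star\le\hat y$ when self-excitation is weak. We bound the marginal value $p$ and the boundary value $w$ simultaneously. Each of them feeds the other, and the constant $1+\sqrt2$ arises in closing this loop.

\subsection{A bound on the value at zero surplus}

The following estimate is needed because $\Psi^{-1}$ blows up at $\delta$.

\begin{Lemma}[A priori bound]\label{L:apriori}
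Assume $\eta\le\rho$ and $\theta\le\eta/\sqrt\rho$. If $\alpha\ge\eta/\rho$ and $y\ge c-\rho\ws-\alpha\sqrt{\rho c}$, then
\[
\Psi(w(y))\le1+8\alpha+24\alpha^2 .
\]
\end{Lemma}

\begin{proof}
Let $J=8\alpha(1+3\alpha)$. We may assume $1+J<\delta$. Put $m=\alpha\sqrt{\rho c}$, $n(y)=c-\rho\ws-y$, $u=\min\{1,(1+3\alpha)\sqrt{\rho/c}\}$, and
\[
V=\Psi^{-1}(1+J)+x+J\Big(\frac1u-1\Big)(1-e^{-ux})+\omega(y),\qquad\omega=\frac{5m}{c\eta^2}\big((n-m)^+\big)^2 .
\]
For this function, \eqref{e:q} gives $q\ge1+Je^{-ux}$. By convexity, $\Psi^{-1}(1+J)\ge(1+J)\ws$. Therefore
\[
\Lc V\le n+e^{-ux}J(n-cu)-(1-e^{-ux})J\rho/u+\Gc\omega-\rho\omega .
\]
We have $J\rho/u\ge8m$. If $u<1$, then $cu=\sqrt{\rho c}+3m$ and $J(n-cu)\le J(n-3m)-8m$. If $u=1$, then $J(n-cu)\le-J\rho\le-8m$. In both cases,
\[
\Lc V\le(1+J)(n-3m)^+-5m+\Gc\omega-\rho\omega .
\]
Where $n\le m$, we have $\Gc\omega=0$. Where $n>m$, we have $y<c-m\le\lambda_\infty$, so Taylor's formula gives $\Gc\omega\le k(\lambda_\infty-y)\omega'+5my/c\le5m$. Finally, $(n-m)^2\ge8m(n-3m)$, whence
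\[
\rho\omega\ge40(\alpha\rho/\eta)^2(n-3m)^+\ge(1+J)(n-3m)^+ ,
\]
because $\alpha\rho/\eta\ge\max(1,\alpha)$. So $\Lc V\le0$, and Lemma~\ref{L:comp}~i) at $x=0$ gives the result.
\end{proof}

\subsection{An explicit supersolution}

\begin{Proposition}[Location of the liquidation intensity]\label{P:super}
Let $z\in(0,2-\sqrt2]$, $\gamma\ge1$ and $Q\in(1,\delta)$ satisfy
\begin{gather}
1+8(j+1/\gamma)+24(j+1/\gamma)^2\le\max\{Q,e^{\gamma j^2/2}\}\quad\text{for all }j\ge0,\label{e:C1}\\
\Big(2z+\frac1\gamma\Big)C_Q\le\frac34-\frac z\varpi,\qquad C_Q=\frac{Q}{\delta-Q}+\frac{\delta Q\log Q}{(\delta-Q)^2},\label{e:C2}
\end{gather}
with $C_Q=0$ if $\delta=\infty$. Assume that $\eta<za$ and $(1+\gamma)\eta<z(\rho+\eta)$. Then there is $\theta_1>0$, independent of $b$ and $c$, such that $y^\star\le\hat y$ whenever $\theta\le\theta_1$.
\end{Proposition}

\begin{proof}
Let $V_n$ be the iterates under $T$ of the function $x$, so that $V_n\uparrow v$. If $c\le\rho$, then $\Psi(w_n)\le1$, and Lemma~\ref{L:comp}~ii) with $\bar p=\bar q=1$ gives $y^\star=-\infty$. We therefore assume $c>\rho$.

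\medskip\noindent\emph{Step 1: constants.}
Put $\kappa=z/\eta$. Then $\kappa a>1$, $\kappa\rho>\gamma$ and $\kappa(c-\hat y)>1+\gamma$. Choose $\nu\in(\frac z{1-z},2]$ such that
\begin{equation}\label{e:nu}
\eta\nu/2<k,\qquad \eta\nu\,\frac{1-z+z^2/2}{z^2}<\rho .
\end{equation}
This is possible because both inequalities hold at $\nu=z/(1-z)\le\sqrt2$. Indeed, at that value $\eta\nu/2\le\eta/\nu<k$, and the second left-hand side equals
\[
\eta(1+1/\nu+\nu/2)\le\eta(1+2/\nu)=\eta(2/z-1)<\rho.
\]
The minimum of $1+1/\nu+\nu/2$ is $1+\sqrt2$, which is where the threshold enters. Note that \eqref{e:nu} implies $1/\kappa+\eta\nu/2<\rho$. Choose $\theta_1\in(0,\eta/\sqrt\rho]$ such that
\begin{equation}\label{e:theta1}
\frac{\kappa k\theta_1}{\sqrt\rho}\le\min\Big\{1-z-\frac z\nu,\ \frac{z^2}2\Big\},\qquad
\frac{\eta\nu}2+\frac{\nu k^2\theta_1^2}{\eta(4k-2\eta\nu)}\le\min\Big\{\eta\nu,\ \rho-\frac1\kappa\Big\}.
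\end{equation}
For $y\in\R$, let
\[
\sigma(y)=c-\kappa a(y-b)=c-zy+\kappa k(\lambda_\infty-y),\qquad \sigma_0=\sigma(\hat y).
\]
By \eqref{e:theta1}, $\sigma(c)\ge zc/\nu$. Since $\sigma_0=\sigma(c)+\kappa a(c-\hat y)$, we get $\kappa\sigma_0-1\ge\kappa zc/\nu+\kappa a\gamma$. Thus $A=1/(\kappa\sigma_0-1)$ is positive and satisfies
\begin{equation}\label{e:A}
z^2cA\le\eta\nu,\qquad \kappa aA\le1/\gamma .
\end{equation}

\medskip\noindent\emph{Step 2: the profile.}
Define a $C^1$ function $\psi$ on $\R$, with logarithmic derivative $g=\psi'/\psi$, by
\[
\psi(s)=1+Ae^s\quad(s\le0),\qquad g(s)=\frac{1+s}{\kappa(\sigma_0+as)}\quad(s\ge0).
\]
We have $0<g<1$. For $s>0$, $(\sigma_0+as)g'=1/\kappa-ag$. Hence $g'\le A$ on both half-lines, and integrating $2gg'\le2Ag$ gives $g^2\le2A\log\psi$.

Let $\phi=\psi-\psi'$. Then $\phi=1$ on $(-\infty,0]$, and $\phi'=(g-g^2-g')\psi\ge0$ on $(0,\infty)$, since
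\[
\kappa(\sigma_0+as)(g-g^2-g')=s(1-g)+(\kappa a-1)g .
\]
We set
\[
s=\kappa(\hat y-y)-x,\qquad\bar p(x,y)=\phi(s),\qquad\bar q(x,y)=\psi(s).
\]
Then $\bar q_x=\bar p-\bar q$, and $\bar p=1$ for $y\ge\hat y$. For a given $s$, the intensity is at most $y_s=\hat y-s/\kappa$, and $\sigma(y_s)=\sigma_0+as$. For $s<0$, the bound $1/\kappa\le c$ gives
\begin{equation}\label{e:ys}
y_se^s\le c(1+|s|)e^s\le c.
\end{equation}

\medskip\noindent\emph{Step 3: the interior inequality.}
Inequality \eqref{e:P} reads
\begin{equation}\label{e:P2}
y\big(\psi(s-z)-\phi(s)\big)-\sigma(y)\phi'(s)-\rho\phi(s)\le0,\qquad b\le y\le y_s .
\end{equation}
For $s<0$, its left-hand side is at most $cAe^{-z}-\rho$. This is negative by \eqref{e:A} and \eqref{e:nu}.

Let $s>0$. We have $\int_{s-z}^sg\ge(zg(s)-Az^2/2)^+$, and $e^{-u}\le1-u+u^2/2$ for $u\ge0$. Hence
\begin{equation}\label{e:ratio}
\psi(s-z)/\psi(s)\le1-zg+\tfrac12z^2(A+g^2).
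\end{equation}
After inserting this bound, the left-hand side of \eqref{e:P2} is increasing in $y$. So we take $y=y_s$ and put $\mu=c-y$. By \eqref{e:yhat},
\begin{equation}\label{e:slack}
\frac{1+s}\kappa=\mu-\rho\ws+\frac{1-z/\varpi}{\kappa},
\end{equation}
and this number equals $\sigma g$. Define
\[
\Theta=\tfrac12z^2y(A+g^2)+\kappa k(y-\lambda_\infty)g .
\]
Since $(1-z)y-\sigma=-\mu+\kappa k(y-\lambda_\infty)$, the left-hand side of \eqref{e:P2}, divided by $\psi(s)$, is at most
\[
\Theta+g(\sigma g-\mu+\rho-a)+1/\kappa-\rho\le\Theta+1/\kappa-\rho .
\]
The last step uses \eqref{e:slack}, $\ws\ge1$ and $1/\kappa<a$. Now $y\le c$, $g\le A(1+s)\le A\kappa\mu$ and $y-\lambda_\infty\le\theta_1\sqrt c-\mu$. With \eqref{e:A}, we obtain
\begin{equation}\label{e:Theta}
\Theta\le\frac{\eta\nu}2+\kappa g\Big[k\theta_1\sqrt c-\Big(k-\frac{\eta\nu}2\Big)\mu\Big]\le\frac{\eta\nu}2+\frac{\nu k^2\theta_1^2}{\eta(4k-2\eta\nu)} .
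\end{equation}
By \eqref{e:theta1}, this proves \eqref{e:P2}.

\medskip\noindent\emph{Step 4: the boundary inequality.}
Take $x=0$, so that $y=y_s$, and write $\bar\psi(y)=\bar q(0,y)$. Define $y_Q\in\R$ by $\bar\psi(y_Q)=Q$. For $y\ge\max(b,y_Q)$, set $\bar w=\Psi^{-1}(\bar\psi)$. We claim that
\begin{equation}\label{e:W}
a(y-b)\bar w'+(\rho+y)\bar w-y\chi(\bar w(y+\eta))-c\bar p(0,y)\ge0 .
\end{equation}
The function $\Omega(u)=\Psi^{-1}(u)-u$ is convex, with $\Omega(0)=0$, $\Omega'=u/(\delta-u)$ and $\Omega''=\delta/(\delta-u)^2$. Hence $\chi(\bar w)=\Omega(\bar\psi)\ge(\ws-1)\bar\psi$. The left-hand side of \eqref{e:W} equals
\begin{equation}\label{e:W2}
(\sigma g-\mu+\rho)\bar\psi+\rho\,\Omega(\bar\psi)-\Gc[\Omega(\bar\psi)]\ \ge\ (\sigma g-\mu+\rho\ws)\bar\psi-\Gc[\Omega(\bar\psi)].
\end{equation}
For $s\ge0$ we have $\kappa\sigma g=1+s$. For $s<0$ we have $\kappa\sigma_0g\ge e^s$ and $\kappa ag\le e^s$, so $\kappa\sigma g\ge(1+s)e^s\ge1+s-\frac14$. Identity \eqref{e:slack} holds for every $s$, and therefore
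\begin{equation}\label{e:W3}
\kappa(\sigma g-\mu+\rho\ws)\ge\tfrac34-z/\varpi .
\end{equation}

We next show that
\begin{equation}\label{e:W4}
\Gc\bar\psi\le\Big(\eta\nu+\frac1{\kappa\gamma}\Big)\bar\psi,\qquad y\big(\bar\psi(y)-\bar\psi(y+\eta)\big)^2\le2\eta\nu\,\bar\psi\,Q\log Q.
\end{equation}
For $s\ge0$, \eqref{e:ratio}, \eqref{e:Theta} and \eqref{e:theta1} give $\Gc\bar\psi\le\Theta\bar\psi\le\eta\nu\bar\psi$. The second bound follows from $\psi(s)-\psi(s-z)\le z\psi(s)\sqrt{2A\log\psi(s)}$ and \eqref{e:A}. For $s<0$, we use \eqref{e:theta1}, \eqref{e:A} and \eqref{e:ys} to get
\[
\Gc\bar\psi\le Ae^s\big[\tfrac12z^2y+\kappa k\theta_1\sqrt c+k|s|\big]\le\eta\nu+\frac1{\kappa\gamma},\qquad
y(zAe^s)^2\le\eta\nu(\bar\psi-1)\le\eta\nu\bar\psi\log\bar\psi .
\]
This proves \eqref{e:W4}. Taylor's formula for $\Omega$ then gives $\kappa\,\Gc[\Omega(\bar\psi)]\le(z\nu+1/\gamma)C_Q\bar\psi$. Together with \eqref{e:W2}, \eqref{e:W3} and \eqref{e:C2}, this yields \eqref{e:W}.

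\medskip\noindent\emph{Step 5: induction.}
For $y\ge b$, let $j=(\hat y-y)^+/\sqrt{\rho c}$. Since $\sigma\le c$ on $[b,\infty)$, we have $g(s)\ge s/(\kappa c)$ for $0\le s\le\kappa(\hat y-b)$. Hence $\bar\psi(y)\ge e^{\kappa\rho j^2/2}\ge e^{\gamma j^2/2}$.

Condition \eqref{e:C2} forces $z<\varpi$, so $\eta/(\varpi\rho)\le1/\gamma$. Lemma~\ref{L:apriori} thus applies with $\alpha=j+1/\gamma$, and \eqref{e:C1} gives $\Psi(w)\le\max(Q,\bar\psi)$. In particular,
\begin{equation}\label{e:low}
\Psi(w_n(y))\le\bar\psi(y)\qquad\text{for all }n\text{ and }b\le y\le y_Q .
\end{equation}

We prove that $p_n\le\bar p$ and $\Psi(w_n)\le\bar\psi$ everywhere. This is clear for $n=0$. If it holds for $n$, then $p_{n+1}\le\bar p$ by Step~3 and Lemma~\ref{L:comp}~ii). For $y>y_Q$, subtract the integrated form of \eqref{e:W} from \eqref{e:w}. As long as $\ell_t\ge y_Q$, this gives
\[
w_{n+1}(y)-\bar w(y)\le D_t\big(w_{n+1}(\ell_t)-\bar w(\ell_t)\big).
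\]
If the flow reaches $y_Q$, the right-hand side is then non-positive by \eqref{e:low}. If not, it tends to $0$ as $t\to\infty$. The induction is complete. In the limit $p\le\bar p$, so $p=1$ for $y\ge\hat y$.
\end{proof}

\subsection{Gerber's theorem under weak self-excitation}

\begin{Theorem}[Optimality of a barrier]\label{T:pos}
For every $\delta\in(1,\infty]$ there is $\zeta(\delta)>0$ with the following property. If
\begin{equation}\label{e:weak}
\max\Big\{\frac\eta a,\ \frac{2\eta}{\rho+\eta}\Big\}<\zeta(\delta),
\end{equation}
then there is $\theta_1=\theta_1(a,\eta,\rho,\delta)>0$ such that the conclusions of Theorem~\ref{T:suff} hold for all $b,c>0$ with $\theta\le\theta_1$.

For $10^5\le\delta\le\infty$ one can take $\zeta(\delta)=2-\sqrt2$. Condition \eqref{e:weak} then reads $\eta/a<2-\sqrt2$ and $\rho>(1+\sqrt2)\eta$.
\end{Theorem}

\begin{proof}
By Proposition~\ref{P:super} and Theorem~\ref{T:suff}, it suffices to find $z,\gamma,Q$ satisfying \eqref{e:C1} and \eqref{e:C2}, and to put $\zeta=2z/(1+\gamma)\le z$.

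For $\delta\ge10^5$, take $z=2-\sqrt2$, $\gamma=1$ and $Q=600$. The left-hand side of \eqref{e:C1} is below $550$ for $j\le3.6$. At $j=3.6$ the exponential exceeds $650$, and from there on it has the larger logarithmic derivative. Also $C_Q<0.05$, so the left-hand side of \eqref{e:C2} is below $0.11$, while its right-hand side exceeds $0.16$.

For $1<\delta<10^5$, take $Q=(1+\delta)/2$. Then \eqref{e:C1} holds for all large $\gamma$, and \eqref{e:C2} holds for $\gamma$ large and $z$ small.
\end{proof}

\section{Failure of barrier strategies}\label{S:neg}

We now show that the constant $1+\sqrt2$ cannot be lowered, that the bound on $\theta$ cannot be dropped, and that $\zeta$ must depend on $\delta$.

\subsection{A Brownian problem in a wedge}

Let $(W,m)$ be a planar Brownian motion started at the origin, with $\langle W\rangle_t=2t$ and $\langle m\rangle_t=\langle W,m\rangle_t=t$. Its generator is $\Ac=\partial_{xx}+\partial_{xm}+\frac12\partial_{mm}$.

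\begin{Lemma}[Scaling at break-even]\label{L:scale}
Fix $a$ and $\eta$. Along any sequence with $\theta$ bounded, $L\to\infty$, $L^2/c\to0$ and $\lambda_0-c=o(L)$,
\[
\Big(\frac{R_{tL^2/c}-R_0}{L},\ \frac{c-\lambda_{tL^2/c}}{\eta L}\Big)_{t\ge0}\Longrightarrow(W,m).
\]
Moreover, $\E(\lambda_t-c)^2=O(L^2)$ uniformly for $t=O(L^2/c)$.
\end{Lemma}

\begin{proof}
Let $\tilde N$ and $\tilde S$ be the compensated number and total size of the claims. Then
\[
dR=(c-\lambda)\,dt-d\tilde S,\qquad d\lambda=k(\lambda_\infty-\lambda)\,dt+\eta\,d\tilde N,
\]
and $\frac12\langle\tilde S\rangle=\langle\tilde N\rangle=\langle\tilde S,\tilde N\rangle=\int\lambda\,dt$. Solving the linear equation for $\lambda$ gives the moment bound. Over times of order $L^2/c$, the two drifts are then of order $L^3/c$ and at most $L^2/\sqrt c$, and both are $o(L)$. The rescaled brackets converge to those of $(W,m)$, and the largest rescaled jump tends to zero in mean square. The martingale central limit theorem~\cite[Theorem 7.1.4]{EK} applies.
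\end{proof}

The next proof uses a homogeneous harmonic function adapted to the reflection, a device familiar from Varadhan and Williams~\cite{VW}.

\begin{Lemma}[A profitable strategy in the limit]\label{L:wedge}
Assume $\rho<(1+\sqrt2)\eta$ and let $z=2-\sqrt2$. Let $S_1$ be the first time that $m=1$. Let $X$ be $z+W$ reflected below the barrier that equals $z$ before $S_1$ and $zm_t$ afterwards. Let $S$ be the first time that $X<0$, or that $m\le-1$, or that $m\notin(1/n,n)$ after $S_1$. Then, for $n$ large,
\[
\E\int_0^S(\eta m_t-\rho X_t)\,dt>0 .
\]
\end{Lemma}

\begin{proof}
The expected integral over $[0,S\wedge S_1]$ is finite and independent of $n$. With positive probability, $S_1<S$ and $X_{S_1}>0$. It is therefore enough to restart from $(x_1,1)$, with $0<x_1\le z$, and to show that the expected integral is bounded below uniformly and tends to $+\infty$ with $n$.

On the wedge $0\le x\le zm$, consider
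\[
h=xm^2-x^2m+\frac{x^3}6,\qquad F=(zm)^3-(zm-x)^3,\qquad G=h\log m .
\]
All three vanish at $x=0$. Since $1-2z+z^2/2=0$, their $x$-derivatives vanish at $x=zm$, so the reflection does not appear in It\^o's formula. Direct computation gives
\[
\Ac h=0,\qquad \Ac F=6z\big(x-(\sqrt2-1)m\big),\qquad\Ac G=\frac{m^2-x^2/2}{m}-\frac h{2m^2}\le m .
\]
Also $(1-z)xm^2\le h\le xm^2$ and $0\le F\le3z^2xm^2$ on the wedge.

The first identity gives $\E h(X_S,m_S)=h(x_1,1)$. Hence $\E F(X_S,m_S)$ is bounded uniformly in $n$, and the second identity gives
\[
\E\int_0^SX_t\,dt\le(\sqrt2-1)\,\E\int_0^Sm_t\,dt+C
\]
for an absolute constant $C$. Since $h\le n^{-3}$ at $m=1/n$, the third gives
\[
\E\int_0^Sm_t\,dt\ge\E G(X_S,m_S)\ge\big(h(x_1,1)-2n^{-3}\big)\log n\longrightarrow\infty .
\]
As $\eta-(\sqrt2-1)\rho>0$, the result follows.
\end{proof}

\subsection{Large portfolios}

\begin{Theorem}[Failure of all barriers]\label{T:neg}
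Fix $a,\eta,\rho$ and $\theta_0\in\R$. There are $\theta_2=\theta_2(a,\eta,\rho)>0$ and $\delta_1=\delta_1(a,\eta,\rho,\theta_0)>1$ such that the following holds. For every $\delta\in(1,\infty]$ there is $c_0$ such that, if $c\ge c_0$ and $\theta\ge\theta_0$, each of the conditions
\begin{itemize}
\item[i)] $\theta\ge\theta_2$,
\item[ii)] $\rho<(1+\sqrt2)\eta$,
\item[iii)] $\delta<\delta_1$
\end{itemize}
implies that no barrier strategy is optimal and that \eqref{e:band} holds at some intensity.
\end{Theorem}

\begin{proof}
For $c$ large, \eqref{e:b} holds. By Theorem~\ref{T:nec} and Corollary~\ref{C:test}, it suffices to show that $\sup_xU(x,\bar y)>\ws+1$. We start the intensity at $\bar y=c+\Lambda+\eta$.

\medskip
i) For $\theta\ge0$ and $c$ large, we have $\E\lambda_t\le2c$ and
\[
c-\E\lambda_t\ge\theta\sqrt c\,(1-e^{-kt})-\Lambda-\eta.
\]
Since $\lambda_t-\E\lambda_t=\eta\int_0^te^{-k(t-s)}d\tilde N_s$, Doob's inequality gives $\E\sup_{t\le1}|R_t-\E R_t|^2\le C^2c$, where $C$ depends only on $\eta$. Start with $x=3C\sqrt c$, do nothing until time $1$, and then pay out everything. With probability at least $3/4$, the supremum above is at most $2C\sqrt c$. On this event, for $c$ large, there is no ruin and $R_1\ge\theta\sqrt c\int_0^1(1-e^{-kt})\,dt$. Therefore
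\[
U(x,\bar y)\ge\sqrt c\,\Big(\frac34e^{-\rho}\theta\int_0^1(1-e^{-kt})\,dt-3C\Big),
\]
which is at least $\sqrt c$ when $\theta\ge\theta_2$, for a suitable $\theta_2$.

\medskip
In the remaining cases we may assume $\theta_0\le\theta\le\theta_2$. Follow a strategy up to a bounded stopping time $S'$, no later than ruin, and then pay out any surplus. Integrating $e^{-\rho t}X_t$ by parts gives
\begin{equation}\label{e:lower}
U(x,\bar y)\ge\E\int_0^{S'}e^{-\rho t}(c-\lambda_t-\rho X_t)\,dt-(\delta-1)\E K_{S'},
\end{equation}
where the last term is absent if no capital is injected.

\medskip
ii) Take $L=c^{2/5}$. Fix $n$ as in Lemma~\ref{L:wedge}, and a horizon $t_0$ so large that
\[
\iota=\E\int_0^{S\wedge t_0}(\eta m_t-\rho X_t)\,dt>0.
\]
Apply the same reflection and stopping rule, without injections, to the rescaled process of Lemma~\ref{L:scale}. The integral is a bounded functional of the path. It is continuous at almost every path of $(W,m)$, because each level in the definition of $S_1$ and $S$ is crossed as soon as it is reached. Along any sequence $c\to\infty$, \eqref{e:lower} therefore gives
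\[
U(zL,\bar y)\ge\frac{L^3}{c}\big(\iota+o(1)\big)=c^{1/5}\big(\iota+o(1)\big)\longrightarrow\infty .
\]

\medskip
iii) Suppose that no such $\delta_1$ exists. Then there is a sequence $\delta\downarrow1$ such that, for each of its terms, $\sup_xU(x,\bar y)\le\ws+1$ for arbitrarily large $c$. Put $L=(\delta-1)^{1/4}\sqrt c$, and choose $c$ so large along the sequence that $\Lambda+\eta=o(L)$ and $\ws+1=o(L^3/c)$.

The exit time $S$ of $m$ from $(-1,2)$ satisfies $\E S=2$ and $\E\int_0^Sm_t\,dt=\E m_S^3/3=2/3$. Hence $\iota=\E\int_0^{S\wedge t_0}(\eta m_t-\eta/6)\,dt$ is positive for a large $t_0$. Let $S'$ be the corresponding stopping time of the Hawkes model. Start at $B=\eta L/(6\rho)$, use the constant barrier $B$, and cover every deficit until $S'$. Expanding $(B-X)^2$ gives
\[
2BK_{S'}\le-2\int_0^{S'}(B-X_{t-})\,dR_t+\sum_{i\le N_{S'}}Y_i^2 .
\]
By the moment bound in Lemma~\ref{L:scale}, $\E K_{S'}=O(L)$. Since $(\delta-1)L=o(L^3/c)$, inequality \eqref{e:lower} gives $U(B,\bar y)\ge(L^3/c)(\iota+o(1))$. This eventually exceeds $\ws+1$, a contradiction.
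\end{proof}

Theorems~\ref{T:pos} and~\ref{T:neg} combine into the announced dichotomy.

\begin{Corollary}[Sharp threshold]
Fix $a,\eta,\rho$ with $\eta/a<2-\sqrt2$, and fix $\delta\in[10^5,\infty]$.
\begin{itemize}
\item[i)] If $\rho>(1+\sqrt2)\eta$, there are $0<\theta_1<\theta_2$ such that a barrier strategy is optimal whenever $c-\lambda_\infty\le\theta_1\sqrt c$, and none is optimal when $c-\lambda_\infty\ge\theta_2\sqrt c$ and $c$ is large.
\item[ii)] If $\rho<(1+\sqrt2)\eta$, no barrier strategy is optimal when $c\ge\lambda_\infty$ and $c$ is large.
\end{itemize}
\end{Corollary}

The reference configuration of~\cite{ACL} has $\eta=4\rho$, but a very small portfolio, with $c=3$ in our units. By Theorem~\ref{T:neg}, the barrier shape computed there is lost once $b$ and $c$ are multiplied by a large common factor. A policy class meant to contain an optimal strategy for such portfolios must allow a small surplus to be paid out while a larger one is retained.

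Several questions remain open. We have not located the transition between $\theta_1$ and $\theta_2$, nor found the exact threshold for moderate injection costs or for branching ratios of $2-\sqrt2$ and above. The value $10^5$ comes from crude estimates and has not been optimised. Finally, when barriers fail, \eqref{e:band} shows that a further dividend band appears, but our results do not bound the total number of bands.

\end{document}
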